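# Revenue-Maximizing Monotone Certification of Competing Sellers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A certifier sells a test at a flat fee to sellers who know their own quality and then compete in prices. We ask which test and fee maximize its revenue. The certifier tests sellers separately, selects the symmetric equilibrium, and uses a monotone policy, under which better products obtain stochastically better results. With risk-neutral buyers, two or more sellers, and any bounded i.i.d. quality distribution, an optimal test fails products below a standard and gives every other product the larger of its true grade and an independent random grade. If the distribution has no atom at its top, this test earns strictly more than every noise-free test. In a duopoly the gain can approach, but cannot exceed, a factor of two. For a duopoly with a continuous positive density, every optimal monotone policy is equivalent to such a test, and its noise is given by a differential equation, which we solve for uniform quality. In the same duopoly, noise beats all monotone noise-free grading at every degree of buyer loss aversion.

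## 1 Introduction

Rating agencies, testing laboratories and labeling bodies are often paid by the firms they assess. They choose their own standards, scales and prices, and their assessments are frequently imprecise or too generous (Dranove and Jin, 2010). Their clients also tend to compete with one another. A certificate is then valuable only insofar as it sets its holder apart from a rival who can buy the same test.

Shapiro and Vu (2025) study such a market with a given testing technology and a given fee. They show that noise blurs real quality differences but also differentiates similar products. With risk-neutral buyers blurring dominates and sellers prefer accuracy, while loss aversion can reverse the ranking. The first question they leave open is what happens when the certifier chooses its own thresholds, fees and disclosure rules. Would it choose to make errors? If so, which ones?

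We answer these questions by letting the certifier design the test and a flat fee. We require the policy to be *monotone*: sellers above a threshold apply, and better applicants obtain stochastically better results. The certifier selects its preferred symmetric equilibrium.

Competition creates a conflict for the certifier. Bertrand competitors earn nothing unless buyers see them as different, so the test must separate them. But a flat fee cannot exceed what the weakest applicant expects to earn, and separation shifts profit toward strong applicants. Noise eases this conflict. It separates sellers after the test while keeping their prospects similar before it.

Our main result identifies the best way to do this. With risk-neutral buyers, any number $n\ge2$ of sellers and any bounded quality distribution, an optimal monotone test fails products below a standard and awards every other product

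$$\text{grade}=\max\{\text{true grade},\ \text{independent random grade}\}.$$

Errors are therefore all upward. Some sellers are always excluded, and the weakest applicant has a chance at every range of grades in use, including the highest.

Three further results describe the role of the noise.

1. With risk-neutral buyers and no atom at the highest quality, the optimal test strictly outperforms every noise-free test. In a duopoly, the supremum of the revenue ratio over quality distributions is exactly two.
2. For a duopoly with risk-neutral buyers and a continuous positive density, *every* optimal monotone policy is equivalent to a test of the above form. It uses a continuum of grades, and its noise is given by one differential equation. For uniform quality the solution is explicit, and about five certificates in six overstate quality.
3. For a duopoly with a continuous positive density, noise beats all monotone noise-free grading for every degree of loss aversion. We do not characterize the optimal test for loss-averse buyers.

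## 2 Literature review

Our market is that of Shapiro and Vu (2025), and we use their terms *blurring* and *differentiation*. Other studies of disclosure and certification among competitors include Board (2009), Levin, Peck and Ye (2009), and Bottega and De Freitas (2019). Our paper differs in that a revenue-maximizing certifier designs the whole test.

The benchmark for that design problem is Lizzeri (1999), where a certifier facing a single seller extracts the surplus while revealing almost nothing. Under Bertrand competition, a test that everyone passes earns zero. The idea that noisy disclosure can stand in for a quality-dependent fee is due to Albano and Lizzeri (2001), and Pollrich and Strausz (2023) show that restrictions on fees can be irrelevant to the certifier's profit. In our setting the profit available for extraction itself depends on what is revealed. The substitution is then imperfect, and this is what determines the form of the noise.

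Other explanations of imprecise certification rely on the threat of capture (Pollrich and Wagner, 2016), on a wish to inform the public when participation is voluntary (Harbaugh and Rasmusen, 2018), or on common values (Asseyer and Weksler, 2024). Ali, Haghpanah, Lin and Siegel (2022) obtain a noisy test with a continuum of scores and a positive disclosure fee. Their single seller is initially uninformed, and noise protects the certifier against unfavorable equilibria. Our sellers are informed, noise arises in the certifier's best equilibrium, and a disclosure fee adds nothing.

Our proofs use concavification in quantile space, as in Myerson (1981), Kleiner, Moldovanu and Strack (2021), and Bergemann et al. (2022). Saeedi and Shourideh (2026) and Doval and Smolin (2024) study which interim payoffs a signal can give to different types, and our bound on the weakest applicant's prospects is in that spirit. The additional difficulty here is that the payoff from a grade depends on the distribution of rivals' grades, which the same test generates.

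## 3 Theoretical Framework

### 3.1 Model

There are $n\ge2$ risk-neutral sellers with zero costs and a unit mass of buyers with unit demand. Qualities are private and are drawn independently from a nondegenerate distribution $F$ with mean $\mu$. Its support is bounded, with endpoints $\underline v$ and $\bar v$. We write quality as $v(r)$, where $v(\cdot)$ is the left-continuous quantile function and the *percentile* $r$ is uniform on $(0,1]$. Let $\Lambda_F(u)=\int_0^u v(r)\,dr$.

The certifier commits to a fee $c>0$ and a *test*, which maps a product's quality to a distribution over outcomes. Testing is costless and independent across sellers. Each seller, knowing its quality, decides whether to apply. An applicant pays $c$, sees its outcome, and decides whether to disclose it. Buyers cannot distinguish a withheld outcome from a decision not to apply, and we call both messages $ND$. Sellers then observe all messages and set prices.

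Buyers' willingness to pay (WTP) after message $s$ is

$$W=E[v|s]-b\,E\big[(E[v|s]-v)^+\,\big|\,s\big],\tag{1}$$

where $b\ge0$ measures loss aversion and $b=0$ is risk neutrality. As in Shapiro and Vu (2025), the market is covered and beliefs depend on messages only. In the pricing stage, the seller with the highest WTP earns its lead over the second highest, and the others earn zero. If $G$ is the equilibrium distribution function of $W$, a message with WTP $x$ therefore yields expected profit

$$\pi(x)=\int_{-\infty}^x G(z)^{n-1}\,dz.\tag{2}$$

**Definition 1.** A *policy* is a test, a fee, and a symmetric equilibrium in which application and disclosure decisions are optimal and on-path beliefs follow Bayes' rule. Its *revenue* is $nc\Pr(\text{apply})$. A policy is *monotone* if:

i) for some $\theta$, sellers apply exactly when $r>\theta$;

ii) among applicants, the distribution of $W$ given $r$ is nondecreasing in $r$ in the sense of first-order stochastic dominance.

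Let $R^*$ be the supremum of revenue over monotone policies. If $\theta$ lies inside an atom of $F$, sellers of that quality are indifferent and randomize. With risk-neutral buyers, the equilibria of Shapiro and Vu (2025) with equal certification and disclosure thresholds are monotone. We call a test *noise-free* if its outcome is a deterministic function of quality. This includes accurate certification and coarse grading.

### 3.2 Risk-Neutral Buyers: Three Types

A three-type duopoly shows why the certifier values noise.

**Example 1.** Let $n=2$ and $b=0$, and let qualities $1,2,3$ have probabilities $\varepsilon,1-2\varepsilon,\varepsilon$. Take $\varepsilon=0.1$ first. With an accurate test, the certifier can charge $1$ and serve only quality 3, earning $0.2$. It can instead charge $0.1$ and serve qualities 2 and 3, earning $0.18$. Giving those two qualities a common grade supports a fee of $1/9$ and again earns $0.2$.

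Now let quality 1 fail and quality 3 receive grade A. Let quality 2 receive A with probability $\delta$ and B otherwise. Grade A has probability $t=\varepsilon+\delta(1-2\varepsilon)$ and WTP $2+\varepsilon/t$. Grade B has WTP $2$, and $ND$ has WTP $1$. By (2), a seller of quality 2 is willing to pay

$$c=\varepsilon+\delta(1-t)\frac{\varepsilon}{t}.$$

With $\varepsilon=0.1$ and $\delta=1/4$, the fee is $19/120$ and revenue is $0.285$, a gain of more than 40 percent. With $\delta=\sqrt\varepsilon$ and $\varepsilon\to0$, revenue is $(4+o(1))\varepsilon$.

Blurring lowers the value of grade A, but that comes out of a rent which the flat fee was leaving to quality 3. Differentiation raises the expected profit of quality 2, and the certifier collects all of that increase.

### 3.3 General Case

#### 3.3.1 Noise-Free Benchmark

**Proposition 1.** *Let $b=0$. The highest revenue of any policy with a noise-free test, monotone or not, is*

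$$R_0=n\max_{0\le\theta\le1}\ \theta^{n-2}\big(\mu\theta-\Lambda_F(\theta)\big).\tag{3}$$

*It is attained by a pass/fail test. If $n=2$, then $R_0=E|v-\mu|$.*

Without noise, each applicant knows its grade in advance. The fee is capped by the value of the lowest passing grade, so the certifier does best to merge all passing grades.

#### 3.3.2 Risk-Neutral Buyers

**Definition 2.** An *inflation test* consists of a standard $\theta\in(0,1)$, a closed scale $T\subseteq[\theta,1]$ containing $1$, and a random variable $\xi\in T$ independent of quality. A product with $r\le\theta$ fails. Any other product receives the grade $\max\{r,\xi\}$, rounded up to the nearest point of $T$.

If a quality is an atom of $F$, the test draws $r$ uniformly from that quality's percentiles above $\theta$, and fails the product if there are none. The test thus uses only quality.

The optimal revenue can be expressed through the distribution of WTP alone. Let $m$ be the quantile function of $G$, and let $\Lambda(u)=\int_0^u m$. Call $(\theta,\Lambda)$ *feasible* if $0\le\theta<1$, $\Lambda$ is convex and affine on $[0,\theta]$, and $\Lambda\ge\Lambda_F$ with equality at $0$ and $1$. For $\ell\ge\Lambda_F(u)$, define

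$$B(\theta,u,\ell)=\min\left\{1-u,\ \inf_{k\le\bar v}\frac{\ell-ku+E(k-v)^+}{E[(k-v)^+\mid r>\theta]}\right\},\tag{4}$$

where the infimum is over those $k$ with a positive denominator. Let

$$V(\theta,\Lambda)=\int_{(0,1)}u^{n-1}B(\theta,u,\Lambda(u))\,dm(u).\tag{5}$$

The next proposition is our main result.

**Proposition 2.** *Let $b=0$. An optimal monotone policy exists, and $R^*=n\max V$, where the maximum is over feasible pairs. Some optimal monotone policy uses an inflation test and has the following properties:*

*i) Sellers apply exactly when $r>\theta$. Every applicant passes and discloses, and WTP is nondecreasing in the grade.*

*ii) The fee equals the expected profit from receiving grade $\xi$.*

*iii) Every interval of grades that is issued with positive probability contains $\xi$ with positive probability.*

*Allowing an additional flat fee for disclosure does not raise the maximal revenue of monotone policies.*

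For intuition, fix a boundary between grades, and suppose that the weakest applicant clears it with probability $h$. Monotonicity gives every other applicant at least that chance. The remaining places above the boundary should go to the best products, because this makes the WTP gap across the boundary as large as possible. So the best products clear the boundary for sure, and all other applicants clear it with the same probability $h$. The rule $\max\{r,\xi\}$ does this at all boundaries at once.

Formula (4) bounds $(1-\theta)h$ one boundary at a time. For an arbitrary $\Lambda$, no single test need attain all of these bounds. The main step of the proof shows that they become compatible at a suitable maximizer of (5).

A pass/fail test is the inflation test with $T=\{1\}$. The next result shows that this degenerate case can be optimal only if it passes a single quality.

**Proposition 3.** *Let $b=0$.*

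*i) If quality is not constant on $(\theta,1]$ for some maximizer $\theta$ in (3), then $R^*>R_0$. In particular, this holds whenever $F$ has no atom at $\bar v$.*

*ii) If $n=2$, every policy, monotone or not, earns at most $2R_0$. The supremum of $R^*/R_0$ over quality distributions is $2$.*

To see why, split the passing grade by a nearly fair coin that slightly favors better products. This creates a WTP gap of some small order $\varepsilon$, and so a profit of order $\varepsilon$ among sellers who used to tie. The weakest applicant's chance of the better grade falls short of the average by order $\varepsilon$, which costs it only order $\varepsilon^2$. The fee can therefore rise.

#### 3.3.3 Risk-Neutral Buyers: Duopoly

Let $n=2$, and let $F$ have a continuous, strictly positive density on $[\underline v,\bar v]$. Given $\theta\in(0,1)$, let

$$A(y)=\frac1y\int_\theta^{\theta+y}v(r)\,dr,\qquad S(y)=y^2A'(y).$$

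Thus $A(y)$ is the mean quality of the weakest applicants of total mass $y$. For locally absolutely continuous $y:(\theta,1]\to(0,1-\theta]$ with $y(1)=1-\theta$, define

$$J_\theta(y)=\int_\theta^1(u-\theta)^2A'(y)\left[\frac{y'}{y}-u\Big(\frac{y'}{y}\Big)^2\right]du.\tag{6}$$

**Proposition 4.** *Let $n=2$ and $b=0$, and let $F$ have a continuous, strictly positive density on $[\underline v,\bar v]$. Then*

$$R^*=2\max_{0<\theta<1}\Big\{\mu\theta-\Lambda_F(\theta)+(1-\theta)\max_yJ_\theta(y)\Big\}.\tag{7}$$

*Every optimal monotone policy induces the same joint distribution of quality and WTP as an inflation test with*

$$T=[\theta+y(\theta+),1],\qquad \Pr\big(\xi\le\theta+y(u)\big)=a(u):=\frac{u-\theta}{y(u)},$$

*for some maximizer $(\theta,y)$ in (7). The function $y$ is strictly increasing, has $y(\theta+)>0$, and solves*

$$u\,a(u)^2\sqrt{S(y(u))}\;y'(u)=\int_\theta^u a(t)\sqrt{S(y(t))}\,dt.\tag{8}$$

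*The noise $\xi$ is atomless with support $T$, and WTP is strictly increasing in the grade. The grade $\theta+y(u)$ equals the product's true percentile with conditional probability less than $1-\theta/u$.*

The term $\mu\theta-\Lambda_F(\theta)$ in (7) is the revenue per seller from pass/fail. The last term is the return to noise. Its linear and quadratic parts correspond to the gain and the cost described after Proposition 3. No hazard-rate condition is needed, because an unconstrained maximizer of (6) always defines a monotone test.

**Example 2.** Let quality be uniform on $[0,1]$. Then $A'=1/2$, and the integrand in (6) is maximized pointwise by $y'/y=1/(2u)$. Hence $y(u)=(1-\theta)\sqrt u$, and

$$\Pr(\xi\le t)=\frac{t-\theta}{(1-\theta)^2}-\frac{\theta}{t-\theta}\qquad\text{for }\theta+(1-\theta)\sqrt\theta\le t\le1.$$

The fee is

$$c(\theta)=\frac\theta2+\frac18\int_\theta^1\frac{(u-\theta)^2}{u}\,du=\frac\theta2+\frac{(1-\theta)(1-3\theta)}{16}-\frac{\theta^2\ln\theta}{8}.$$

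Maximizing $2(1-\theta)c(\theta)$ numerically gives $\theta\approx0.469$ and $R^*\approx0.2568$. Pass/fail earns $1/4$, and accurate certification earns $4/27\approx0.148$. A certificate states the true quality with probability $\frac12+\frac{\theta\ln\theta}{2(1-\theta)}\approx0.165$.

Rescale to $[50,100]$, the continuous counterpart of a treatment in Shapiro and Vu (2025). Products below $73.5$ go uncertified. Every certificate reads between $91.6$ and $100$. Buyers are not misled, and they value these certificates between $82.6$ and $90.3$. The gain over pass/fail is under 3 percent here, much smaller than in Example 1.

#### 3.3.4 Loss-Averse Buyers

Loss-averse buyers discount a grade that may conceal a poor product, which makes inflation more expensive. The certifier nevertheless gains from some noise. Call a test an *interval test* if its outcome is a nondecreasing deterministic function of quality.

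**Proposition 5.** *Let $n=2$, and let $F$ have a continuous, strictly positive density on $[\underline v,\bar v]$. For every $b\ge0$, some monotone policy earns strictly more than the supremum of revenue over monotone policies with interval tests.*

If some applicants earn rents, occasional upgrades transfer part of those rents to the weakest applicants. The extra discount on high grades falls mainly on sellers who would have applied anyway. If all applicants share one grade, a nearly fair split works as before.

## 4 Conclusion

With risk-neutral buyers and a flat fee, competition among sellers makes a minimum standard combined with random grade inflation an optimal monotone policy. The explanation needs no testing cost, bribery or buyer naivety. It also separates the certifier's interest from the industry's. Shapiro and Vu (2025) find that duopolists facing risk-neutral buyers prefer accurate certification, whereas a certifier serving them generally prefers noise.

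The flat fee matters. In a duopoly with risk-neutral buyers, a certifier that could charge each quality its own expected profit would test accurately and collect $E|v_1-v_2|$, the largest possible joint profit. In this model, allowing only flat fees can therefore make certification less accurate.

Three problems remain open. We have not characterized optimal policies without monotonicity, or with tests that compare rivals directly. For loss-averse buyers we show that noise pays, but not which noise is best. Finally, a certifier that cannot select the equilibrium may choose a different test.

## Appendix: Proofs

Throughout, $p=1-\theta$ and $w=u-\theta$. We use two facts repeatedly.

First, suppose $ND$ has positive probability and WTP $m_0$. Then $m_0$ is the lowest point of the support of $G$, so $\pi(m_0)=0$. Indeed, by (2), any lower point of the support would yield strictly less than $\pi(m_0)$, and its holder would withhold it.

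Second, if $b=0$ then $W=E[v|W]$. Hence $\Lambda\ge\Lambda_F$, with equality at $0$ and $1$. Together, these facts show that when $b=0$ the pair $(\theta,\Lambda)$ of a monotone policy with positive revenue is feasible.

### Proof of Proposition 1

Take a policy with a noise-free test and positive revenue. Let $\theta$ be the probability of not applying. Applicants know their outcomes in advance and an on-path $ND$ earns zero, so they almost surely disclose and earn at least $c$. Let $m_1$ be the essential infimum of their WTP. Then $\pi(m_1)\ge c>0$, so $\theta>0$ and $c\le\theta^{n-1}(m_1-m_0)$.

Since $m_1$ is at most the applicants' mean quality, $m_1-m_0\le(\mu-m_0)/p$. Also $m_0\ge\Lambda_F(\theta)/\theta$. Thus $npc\le n\theta^{n-2}(\mu\theta-\Lambda_F(\theta))$.

For equality, pass exactly the qualities that occur at percentiles above $\theta$, let the sellers with $r>\theta$ apply, and charge the expected profit from passing. For $n=2$, $\max_\theta\int_0^\theta(\mu-v(r))\,dr=E(\mu-v)^+=\frac12E|v-\mu|$. ∎

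### Proof of Proposition 2

Lemmas 1 and 2 show that $nV$ bounds revenue. Lemma 3 describes the maximizers of $V$, and Lemma 4 implements one of them. Write $N(k)$ and $D_\theta(k)$ for the numerator and denominator in (4).

**Lemma 1.**

*i) $B$ is nonnegative, upper semicontinuous, and nondecreasing in $\theta$.*

*ii) Suppose $e:[0,1]\to[0,1]$ satisfies $\int e=u$, $\int ev\le\ell$, and $e\le1-h$ on $(\theta,1]$. Then $ph\le B(\theta,u,\ell)$. In particular, $B(\theta,\theta,\ell)=p$.*

*iii) Let $(\theta,\Lambda)$ be feasible with $\Lambda(\theta)=\Lambda_F(\theta)$, and let $A(y)$ be the mean of $v$ on $(\theta,\theta+y]$. For $u>\theta$, there is a largest $y(u)\in[w,p]$ with*

$$\Lambda(u)=\Lambda_F(\theta)+wA(y(u)).\tag{A1}$$

*With $a(u)=w/y(u)$, we have $B(\theta,u,\Lambda(u))=p(1-a(u))$.*

**Proof.** i) We have $N(k)\ge\int_0^u(v-k)\,dr+E(k-v)^+\ge0$. The ratio $N/D_\theta$ is continuous in $(\theta,u,\ell)$ wherever $D_\theta(k)>0$, so its infimum is upper semicontinuous. Finally, $D_\theta(k)$ is nonincreasing in $\theta$.

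ii) Clearly $ph\le\int(1-e)=1-u$. Moreover,

$$N(k)\ \ge\ \int_0^1\big[(1-e)(k-v)^++e(v-k)^+\big]\,dr\ \ge\ hpD_\theta(k),\tag{A2}$$

and the first inequality is an equality when $\int ev=\ell$. For the last claim, take $e=\mathbf 1_{[0,\theta]}$ and $h=1$.

iii) The ratio $(\Lambda(u)-\Lambda(\theta))/w$ is at least $A(w)$ because $\Lambda\ge\Lambda_F$. It is at most $A(p)$ by convexity. Since $A$ is continuous, $y=y(u)$ exists. Part ii) with $e=\mathbf 1_{[0,\theta]}+a\mathbf 1_{(\theta,\theta+y]}$ gives $B\ge p(1-a)$.

If $y=p$, then $p(1-a)=1-u\ge B$. Otherwise let $k_0$ be the right limit of $v$ at $\theta+y$. For $k\ge k_0$, the equality case of (A2) gives

$$N(k)-p(1-a)D_\theta(k)=a\int_{\theta+y}^1(k-v)^+\,dr.$$

The right side vanishes at $k_0$, which proves the claim if $D_\theta(k_0)>0$. If $D_\theta(k_0)=0$, then $v=k_0$ on $(\theta,\theta+y]$, and $v>k_0$ beyond it by maximality of $y$. As $k\downarrow k_0$, the right side is then $o(k-k_0)$, while $pD_\theta(k)\ge y(k-k_0)$. Again $B\le p(1-a)$. ∎

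**Lemma 2.** *A monotone policy with pair $(\theta,\Lambda)$ earns at most $nV(\theta,\Lambda)$. With an additional disclosure fee, it earns at most $n\sup V$.*

**Proof.** Let $h(x)=\lim_{r\downarrow\theta}\Pr(W>x\mid r)$. By (2), an applicant with percentile $r$ expects a gross profit of $\int G(x)^{n-1}\Pr(W>x\mid r)\,dx$. This must be at least $c$. Letting $r\downarrow\theta$ gives $c\le\int G^{n-1}h\,dx$.

Apply Lemma 1(ii) to $e(r)=\Pr(W\le x\mid r)$. Here $\int e=G(x)$ and $\int ev=\Lambda(G(x))$, and monotonicity gives $e\le1-h(x)$ on $(\theta,1]$. Therefore

$$pc\ \le\ \int G^{n-1}ph\,dx\ \le\ \int G^{n-1}B\big(\theta,G,\Lambda(G)\big)\,dx\ =\ V(\theta,\Lambda).\tag{A3}$$

The last step is the change of variables $u=G(x)$.

Now add a disclosure fee $d>0$, and suppose revenue is positive. Only outcomes with $\pi\ge d$ are disclosed, so $ND$ has probability $u_0=G(m_0)\in(0,1)$, with $u_0\ge\theta$. Let $m_1$ be the essential infimum of disclosed WTP. Then $g:=u_0^{n-1}(m_1-m_0)\ge d$. The participation constraint as $r\downarrow\theta$ is

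$$c\le h(m_0)(g-d)+\int_{m_1}^\infty G^{n-1}h\,dx.$$

Since $ph(m_0)\le1-u_0$, revenue per seller satisfies

$$pc+(1-u_0)d\le(1-u_0)g+\int_{m_1}^\infty G^{n-1}ph\,dx.$$

By Lemma 1(i) and (ii), this is at most $V(u_0,\Lambda)$. ∎

Call $u$ a *cut* of $\Lambda$ if $u\in\{0,1\}$ or $\Lambda$ is not affine near $u$. The set $U$ of cuts is closed, contains every value of $G$, and consists of $0$, $1$ and the support of $dm$. To *pool* an interval is to replace $\Lambda$ on it by its chord.

On $U$, let $K(u)=u^{n-1}B(\theta,u,\Lambda(u))$. Let $\hat K$ be its least concave majorant on $[0,1]$. Since $K$ is upper semicontinuous, $\hat K$ is continuous and vanishes at $0$ and $1$. The contact set $C=\{u\in U:K(u)=\hat K(u)\}$ is closed, and $\hat K$ is affine on each interval of its complement.

For any feasible $\tilde\Lambda$ with slope $\tilde m$,

$$\int\hat K\,d\tilde m=\int\big(\mu u-\tilde\Lambda(u)\big)\,d(-\hat K')(u).\tag{A4}$$

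Both sides equal the integral of $\min(u,t)(1-\max(u,t))$ against $d\tilde m(u)\,d(-\hat K')(t)$ on $(0,1)^2$.

Call a maximizer of $V$ *reduced* if $\theta$ is its smallest positive cut and $\hat K$ is not affine on $[0,u]$ for any $u>\theta$.

**Lemma 3.** *$V$ attains a positive maximum. If $(\theta,\Lambda)$ is a maximizer, then:*

*i) $\Lambda$ has a smallest positive cut $u_0<1$, and $(u_0,\Lambda)$ is a maximizer;*

*ii) $K=\hat K$ on $U$;*

*iii) if $(\theta,\Lambda)$ is reduced, then $\Lambda(\theta)=\Lambda_F(\theta)$.*

*A reduced maximizer exists. If $n=2$, the maximizer $(u_0,\Lambda)$ in i) is always reduced.*

**Proof.** *Existence.* A pass/fail pair has $V>0$, while $V\le(1-\theta)(\bar v-\underline v)$ for every feasible pair. We may therefore keep $\theta$ bounded away from $1$. Feasible functions have slopes in $[\underline v,\bar v]$, so the remaining pairs form a compact set under uniform convergence. Along a convergent sequence, $G$ converges almost everywhere. Lemma 1(i) and Fatou's lemma, applied to the last integral in (A3), show that $V$ is upper semicontinuous. Its maximizers form a nonempty compact set.

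*Part i).* Suppose that positive cuts accumulate at $0$, so that $\theta=0$. We show that excluding a small mass $\varepsilon$ of sellers is profitable.

The function $D_\varepsilon$ is convex and vanishes at $v(\varepsilon)$. As $\varepsilon\to0$,

$$\frac{D_\varepsilon(\bar v)}{\bar v-v(\varepsilon)}\to\frac{\bar v-\mu}{\bar v-\underline v}<1.$$

So there is $\lambda\in(0,1)$ with $D_\varepsilon(k)\le\lambda(k-v(\varepsilon))^+$ for all $k\le\bar v$ and all small $\varepsilon$. With $\gamma=1/\lambda-1$,

$$D_0(k)\ge\varepsilon(k-v(\varepsilon))^++(1-\varepsilon)D_\varepsilon(k)\ge(1+\gamma\varepsilon)D_\varepsilon(k).$$

Writing $B_0(u)=B(0,u,\Lambda(u))$, we obtain

$$B(\varepsilon,u,\Lambda(u))\ge\min\{1-u,(1+\gamma\varepsilon)B_0(u)\}.$$

Since $V>0$, we have $\Lambda(u)<\mu u$ on $(0,1)$. Taking $k=\bar v$ in (4) then shows that $B_0(u)<1-u$.

Let $\varepsilon$ be a small cut, and obtain $\Lambda_\varepsilon$ by pooling $[0,\varepsilon]$. This does not reduce $dm$ on $[\varepsilon,1)$. Hence

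$$\frac{V(\varepsilon,\Lambda_\varepsilon)-V(0,\Lambda)}{\varepsilon}\ge\int_{[\varepsilon,1)}u^{n-1}\min\Big\{\frac{1-u-B_0}{\varepsilon},\gamma B_0\Big\}\,dm-\int_{(0,\varepsilon)}dm.$$

The right side tends to $\gamma V(0,\Lambda)>0$, a contradiction. So $u_0$ exists, and $u_0<1$ because $V>0$. Since $u_0\ge\theta$, Lemma 1(i) gives $V(u_0,\Lambda)\ge V(\theta,\Lambda)$.

*Part ii).* Pool every interval of the complement of $C$. The resulting $\tilde\Lambda$ is feasible with the same $\theta$. Its cuts lie in $C$, where it equals $\Lambda$. The measure $d(-\hat K')$ is also carried by $C$. By (A4),

$$V(\theta,\tilde\Lambda)=\int\hat K\,d\tilde m=\int\hat K\,dm.$$

Maximality gives $\int(\hat K-K)\,dm=0$. So $dm$ is carried by the closed set $C$, and $U=C$.

*Part iii).* Suppose $\Lambda(\theta)>\Lambda_F(\theta)$. Let $\tilde\Lambda$ be the lower convex hull of the graph of $\Lambda$ and the point $(\theta,\Lambda_F(\theta))$. It lies above the convex function $\Lambda_F$. For some cut $u_1>\theta$, it is affine on $[0,\theta]$ and on $[\theta,u_1]$, lies strictly below $\Lambda$ on $(0,u_1)$, and equals $\Lambda$ on $[u_1,1]$.

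At every cut of $\tilde\Lambda$ the value of $K$ is unchanged. At $\theta$ this follows from $B(\theta,\theta,\cdot)=p$. By ii) and (A4),

$$V(\theta,\tilde\Lambda)-V(\theta,\Lambda)=\int(\Lambda-\tilde\Lambda)\,d(-\hat K').$$

This is positive because $\hat K$ is not affine on $[0,u_1]$, a contradiction.

*Reduced maximizers.* Take a maximizer with the largest $\theta$. By i), $\theta$ is its smallest positive cut. Let $[0,u_1]$ be the largest initial interval on which $\hat K$ is affine. Then $u_1$ is a cut, and $u_1<1$ because $\hat K(\theta)>0=\hat K(1)$. Pooling $[0,u_1]$ leaves $V$ unchanged, by ii) and (A4). Raising $\theta$ to $u_1$ then cannot lower $V$. Hence $u_1=\theta$, and the maximizer is reduced.

If $n=2$ and $\theta=u_0$, every cut $u>\theta$ satisfies $K(u)/u\le1-u<1-\theta=K(\theta)/\theta$. By ii), $u_1=\theta$ again. ∎

**Lemma 4.** *For every reduced maximizer $(\theta,\Lambda)$, there is a monotone policy with an inflation test that earns $nV(\theta,\Lambda)$ and satisfies i)–iii) of Proposition 2.*

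**Proof.** By Lemma 3(iii), Lemma 1(iii) applies. Set $a(\theta)=0$. At every cut $u\ge\theta$,

$$p(1-a(u))=\frac{\hat K(u)}{u}\cdot u^{2-n}.$$

Since the maximizer is reduced and $\hat K$ is concave, $\hat K(u)/u$ is strictly decreasing on $[\theta,1]$. Thus $a$ is continuous and strictly increasing on these cuts, and $a(1)=1$.

The ratio $(\Lambda(u)-\Lambda(\theta))/w$ is continuous and strictly increasing on the cuts above $\theta$. The function $A$ is continuous, and it is strictly increasing after a possible initial constant stretch. So $t(u)=\theta+y(u)$ is continuous and strictly increasing on those cuts, with $t(1)=1$. Let $T$ be the closure of its range. Define $\xi\in T$ by $\Pr(\xi\le t(u))=a(u)$.

Suppose that sellers with $r>\theta$ apply and disclose. For a cut $u>\theta$, an applicant receives a grade of at most $t(u)$ with probability $a(u)\mathbf 1\{r\le t(u)\}$. The event "$ND$ or a grade of at most $t(u)$" therefore has probability $\theta+ay=u$. By (A1), the integral of quality over this event is $\Lambda_F(\theta)+ayA(y)=\Lambda(u)$.

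It follows that the posterior mean of each message is the slope of $\Lambda$ at the ranks that message occupies. So WTP has distribution $G$, is lowest at $ND$, and is nondecreasing in the grade. Give a disclosed failure the same belief as $ND$. Disclosing a passing grade is then optimal.

Set the fee equal to the expected profit from grade $\xi$:

$$c=\int_{m_0}^\infty G^{n-1}\big(1-a(G)\big)\,dx=\frac{V(\theta,\Lambda)}{p}.$$

Every applicant receives at least grade $\xi$, so it is willing to apply. Qualities that fail do not apply. If an atom of $F$ straddles $\theta$, its percentiles lie weakly below every $t(u)$, because $y(u)$ is the largest solution of (A1). That quality receives exactly grade $\xi$ and is indifferent, as required.

This is a monotone policy with revenue $npc=nV$. Finally, an interval of grades is issued with probability $u_2-u_1$ for some cuts $\theta\le u_1\le u_2$, and it contains $\xi$ with probability $a(u_2)-a(u_1)$. Property iii) follows because $a$ is strictly increasing. ∎

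Lemmas 2–4 prove Proposition 2. ∎

### Proof of Proposition 3

i) The maximizer $\theta$ lies in $(0,1)$. Let $\Lambda_0$ interpolate $\Lambda_F$ linearly at $0,\theta,1$, so that $nV(\theta,\Lambda_0)=R_0$. Fix $u\in(\theta,1)$. Since quality is not constant on $(\theta,1]$, we have $\Lambda_0(u)>\Lambda_F(u)$.

Obtain $\Lambda_\varepsilon$ by adding a node at $u$ and lowering it by $\varepsilon w(1-u)/p$. This is feasible for small $\varepsilon$. It gives $dm$ an atom of size $\varepsilon$ at $u$, and it reduces the atom at $\theta$ by $\varepsilon(1-u)/p$. Thus

$$V(\theta,\Lambda_\varepsilon)-V(\theta,\Lambda_0)=\varepsilon\big[u^{n-1}B(\theta,u,\Lambda_\varepsilon(u))-\theta^{n-1}(1-u)\big].$$

As $\varepsilon\to0$, $y(u)\to p$ in Lemma 1(iii), so $B\to1-u$. The bracket tends to $(u^{n-1}-\theta^{n-1})(1-u)>0$. Proposition 2 gives $R^*>R_0$.

ii) Sellers can secure zero, so revenue cannot exceed their joint gross profit $E|W_1-W_2|$. By Jensen's inequality and the triangle inequality,

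$$E|W_1-W_2|\le E|v_1-v_2|\le2E|v-\mu|=2R_0.$$

In Example 1, $R_0=2\varepsilon$ and a monotone policy earns $(4+o(1))\varepsilon$. ∎

### Proof of Proposition 4

Fix $\theta\in(0,1)$. The function $S(y)=\int_0^y t\,v'(\theta+t)\,dt$ is continuously differentiable and strictly increasing, and $A'=S/y^2$ lies between two positive constants. Therefore

$$\Phi(y)=-\int_y^p\frac{\sqrt{S(t)}}{t^2}\,dt$$

is an increasing bijection from $(0,p]$ to $(-\infty,0]$. Define $\beta(\Phi(y))=\sqrt{S(y)}/y$, and extend $\beta$ as a constant to positive arguments. Then $\beta$ is continuous and lies between two positive constants. With $\varphi=\Phi(y)$, (6) becomes

$$J(\varphi)=\int_\theta^1w^2\big(\beta(\varphi)\varphi'-u\varphi'^2\big)\,du.$$

Let $H$ be the Hilbert space of locally absolutely continuous $\varphi$ on $(\theta,1]$ with $\varphi(1)=0$ and $w\varphi'\in L^2$. If $w\varphi'\notin L^2$, then $J=-\infty$.

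**Step 1: A formula for $V$.** Let $(\theta,\Lambda)$ be feasible with $\Lambda(\theta)=\Lambda_F(\theta)$, and take $y,a$ from Lemma 1(iii). We claim that

$$V(\theta,\Lambda)=\mu\theta-\Lambda_F(\theta)+pJ_\theta(y).\tag{A5}$$

Both sides are unchanged when a constant is added to all qualities, so assume $v(\theta)=0$. Let $M(u)=A(y(u))$ and $m_0=\Lambda_F(\theta)/\theta$. The functions $M,y,a$ are locally Lipschitz on $(\theta,1]$. Almost everywhere,

$$m=(wM)',\qquad a'=\frac1y-\frac{wM'}{S},\qquad\varphi'=\frac{M'}{\sqrt S}.$$

As $u\downarrow\theta$, both $am$ and $aM$ tend to zero. Indeed, either $m(\theta+)=M(\theta+)=0$, or $y(\theta+)>0$ and $a\to0$. Lemma 1 and integration by parts now give

$$\frac Vp=\theta\big(m(\theta+)-m_0\big)+\int_{(\theta,1)}u(1-a)\,dm=-\theta m_0-\int_\theta^1m\,\big(u(1-a)\big)'\,du,$$

where the last integral is improper at $\theta$. Direct differentiation shows that

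$$-m\big(u(1-a)\big)'=(uaM-wM)'+\frac{w^2M'}{y}-\frac{uw^2M'^2}{S}.$$

The first term integrates to $\theta A(p)$. The other two form the integrand of $J$. The middle term is bounded, since it lies between $0$ and $wM'=m-M$. Hence the last term is integrable, and $\varphi\in H$. Since $p\theta(A(p)-m_0)=\mu\theta-\Lambda_F(\theta)$, (A5) follows.

**Step 2: Unconstrained maximizers.** Because $u\ge\theta>0$ and $\beta$ is bounded, a maximizing sequence for $J$ is bounded in $H$. Along a subsequence, $w\varphi_j'$ converges weakly in $L^2$ and $\varphi_j$ converges pointwise. Then $w\beta(\varphi_j)$ converges in $L^2$, so the first term of $J$ converges. The second term is weakly upper semicontinuous. A maximizer therefore exists.

Let $\Gamma(z)=\int_0^z\beta$. By the Cauchy–Schwarz inequality, $|\varphi|=O(w^{-1/2})$ for $\varphi\in H$. Integration by parts thus gives

$$J(\varphi)=-\int_\theta^1\big(2w\Gamma(\varphi)+uw^2\varphi'^2\big)\,du.$$

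At any maximizer, $\int(w\beta(\varphi)\eta+uw^2\varphi'\eta')\,du=0$ for every Lipschitz $\eta$ with $\eta(1)=0$. Consequently,

$$uw^2\varphi'=Z(u):=\int_\theta^u(t-\theta)\beta(\varphi(t))\,dt.\tag{A6}$$

So $\varphi'$ is continuous, positive and bounded, and $\varphi\le0$. Thus $y=\Phi^{-1}(\varphi)$ is well defined and strictly increasing, with $y(\theta+)>0$. With $a=w/y$ we have $w\beta=a\sqrt S$, and (A6) is (8).

**Step 3: Every unconstrained maximizer is feasible.** Let

$$\rho=ay'=\frac{Z}{uw\beta},\qquad\text{so that}\qquad a'=\frac{1-\rho}{y}.$$

We have $\rho\to0$ as $u\downarrow\theta$. If $\rho<1$ on $(\theta,u)$, then $a\sqrt S$ is strictly increasing there. This gives $Z(u)<wa\sqrt S=w^2\beta$, and hence

$$\rho(u)<\frac wu\le1-\theta.\tag{A7}$$

By continuity, $\rho$ never reaches $1$, and (A7) holds on all of $(\theta,1]$. So $a$ increases strictly from $0$ to $1$.

Define $\Lambda$ by (A1) above $\theta$, and as the chord of $\Lambda_F$ on $[0,\theta]$. Since $y\ge w$ and $y(1)=p$, we have $\Lambda\ge\Lambda_F$ and $\Lambda(1)=\mu$. With $M=A(y)$, its slope on $(\theta,1)$ satisfies

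$$wm'=(w^2M')'=\Big(\sqrt S\,\frac Zu\Big)'>0,$$

because $S(y(u))$ is increasing and $(Z/u)'=w\beta(1-\rho)/u>0$. Also $m(\theta+)=A(y(\theta+))>m_0$. So $\Lambda$ is convex, the pair is feasible, and every point of $[\theta,1]$ is a cut.

By (A5), each $\theta$ therefore yields a feasible pair whose value is the expression in braces in (7). Conversely, (A5) applies to a reduced maximizer of $V$, by Lemma 3(iii). Proposition 2 now gives (7).

**Step 4: Every optimal policy has the stated form.** Take an optimal monotone policy. By Lemma 2, its pair $(\theta,\Lambda)$ maximizes $V$, and (A3) holds with equality. Lemma 3 gives $\Lambda(u_0)=\Lambda_F(u_0)$ at the smallest positive cut $u_0\ge\theta$. Since $v$ is strictly increasing, the sellers with the lowest WTP are almost surely those with $r\le u_0$. They earn zero and so do not apply. Hence $\theta=u_0$.

By Steps 1–3, the associated $(\theta,y)$ maximizes (7) and has the properties found above. Equality in (A3) gives $h(x)=1-a(u)$ for almost every $x$ with $u=G(x)>\theta$. Take $k=v(\theta+y(u))$. The proof of Lemma 1(iii) shows that $N(k)=hpD_\theta(k)$; when $y(u)=p$, the same identity follows directly from (A2). So (A2) holds with equality throughout for $e(r)=\Pr(W\le x\mid r)$. This forces

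$$\Pr(W\le x\mid r)=a(u)\mathbf 1\{r\le\theta+y(u)\}\qquad\text{for almost every }r>\theta,$$

which is the distribution induced by the stated inflation test.

Finally, correct grades have density $ay'=\rho$ with respect to the rank $u$. The last claim is therefore (A7). ∎

### Proof of Proposition 5

Let $W(s,t)$ be the WTP for a product known only to have percentile in $(s,t]$, and set $W(s,s)=v(s)$. This function is continuous.

Consider a monotone policy with an interval test and positive revenue. As in the proof of Proposition 1, $\theta>0$ and all applicants disclose. As $r\downarrow\theta$, the interval of applicants sharing $r$'s grade has endpoints tending to $\theta$ and to some $t\ge\theta$. The lowest WTP among applicants is therefore $W(\theta,t)$, and revenue is at most

$$\max_{0\le\theta\le t\le1}2\theta(1-\theta)\big(W(\theta,t)-W(0,\theta)\big).$$

This maximum is positive, as $t=\theta\in(0,1)$ shows. Fix a maximizer $(\theta,t)$, and put

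$$W_0=W(0,\theta),\qquad W_1=W(\theta,t),\qquad c_0=\theta(W_1-W_0).$$

It suffices to construct a monotone policy with the same $\theta$ and a fee above $c_0$. In both cases below, products with $r\le\theta$ fail, and a disclosed failure is treated as $ND$.

**Case $t<1$.** Fix $t'\in(t,1)$. Let $\xi=\theta$ with probability $1-\varepsilon$. Otherwise draw $\xi$ from the density $f(s)=2(s-t')/(1-t')^2$ on $[t',1]$. Report $\max\{r,\xi\}$, with all scores in $(\theta,t]$ merged into one grade.

The merged grade, if there is one, has WTP $W_1\le v(t)$. A grade $s\in(t,t']$ has WTP $v(s)$. After a grade $s>t'$, the percentile is uniform on $(\theta,s]$ with probability

$$\eta(s)=\frac{\varepsilon f(s)(s-\theta)}{\Pr(\xi\le s)+\varepsilon f(s)(s-\theta)},$$

and it equals $s$ otherwise. Let $\bar m(s)\le v(s)$ be the posterior mean, and let $E_s$ denote the average over $(\theta,s]$. The WTP for this grade is

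$$v(s)-\eta(s)\big[v(s)-E_sv+b\,E_s(\bar m(s)-v)^+\big].$$

The bracket is bounded and Lipschitz, uniformly for small $\varepsilon$. The function $\eta$ vanishes at $t'$ and has Lipschitz constant $O(\varepsilon)$. Since $v'$ is bounded away from zero, WTP is nondecreasing in the grade for small $\varepsilon$.

Every applicant obtains WTP of at least $W_1>W_0$, and obtains at least $v(t')>W_1$ with probability at least $\varepsilon$. Since $\pi(x)\ge\theta(x-W_0)$, all of them accept the fee $c_0+\varepsilon\theta(v(t')-W_1)$.

**Case $t=1$.** Let $\nu$ be the applicants' quality distribution and $\bar m$ its mean. Put $\kappa=\nu(v<\bar m)$ and $L=E_\nu(\bar m-v)^+$, and define

$$I(v)=(1-b\kappa)(v-\bar m)-b(\bar m-v)^++bL.$$

The function $I$ is concave and nonconstant, and $E_\nu I=0$. Differentiating (1) shows that, for bounded $\zeta$ with $E_\nu\zeta=0$, the belief $(1+\varepsilon\zeta)\nu$ has WTP $W_1+\varepsilon E_\nu[\zeta I]+o(\varepsilon)$.

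Similarly, the left derivative of $W(\theta,\cdot)$ at $1$ is $I(\bar v)/p$. Maximality of $t=1$ gives $I(\bar v)\ge0$. It follows that $I(v(\theta))<0$, because otherwise concavity and $E_\nu I=0$ would force $I\equiv0$.

Choose $t'>\theta$ so close to $\theta$ that $I(v(r))<0$ on $(\theta,t']$. Let $\zeta=\mathbf 1\{r>t'\}-(1-t')/p$. Then $\Delta:=E_\nu[\zeta I]>0$.

Award a high grade with probability $(1+\varepsilon\zeta)/2$ and a low grade otherwise. Each grade has probability $p/2$, and their WTPs are $W_\pm=W_1\pm\varepsilon\Delta+o(\varepsilon)$. For small $\varepsilon$ we have $W_+>W_->W_0$, so applicants disclose and monotonicity holds. An applicant receives the high grade with probability $q=\frac12+O(\varepsilon)$, and its expected profit is

$$\theta\big(qW_++(1-q)W_--W_0\big)+q\,\frac p2\,(W_+-W_-)=c_0+\frac{p\Delta}{2}\,\varepsilon+o(\varepsilon).$$

Since $q$ takes only two values, all applicants accept a common fee above $c_0$ when $\varepsilon$ is small. ∎
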